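# When One Priority Passes for Many: The Observability of Internal Pluralism

Claude

*Autonomous unpublished manuscript*

**Abstract.** A person who reports conflict over a pairwise comparison may hold several priorities that disagree. They may instead hold one priority whose verdict depends on decisions that the query leaves open. We ask whether comparisons can separate these explanations in the model of Flanigan and Si (2026). The answer depends on the *rule aggregator*, which describes how the person summarizes the open decisions. Under the maximum or any percentile above the median, every nondegenerate linear pluralist in a large task answers all local comparisons exactly as some single egalitarian priority does. Among coherent aggregators, arbitrarily accurate imitation is always possible if and only if an associated Banach space has trivial Rademacher type. We then determine how many of the $n$ decisions a query must specify to rule out a single priority with bounded stakes. For every coherent aggregator and every percentile, the answer is $O(1)$, $\Theta(\sqrt n)$, or $\Theta(n)$, and we characterize each case. In the middle case, the number of priorities needed to explain the responses jumps from one to its true value within a constant-factor window.

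## 1 Introduction

Automated decision rules are often fitted to people's judgments about individual cases: who should receive this kidney, or which group should this trolley spare? Flanigan and Si (2026) model these judgments as arising from *internal pluralism*, in which one person evaluates whole rules by several priorities. They identify two features that standard choice models omit. Priorities can be *inseparable*, so that their verdict on one case depends on how other cases are decided. Priorities can also *conflict*, leaving the person with strong evidence for both answers.

Their analysis takes these features one at a time, studying inseparability under forced choice and conflict under separability. A learner has no guarantee that only one is present, and the first can be mistaken for the second.

**Example 1 (Two sources of conflict).** In each of $n$ trolley cases, with $n$ even, a rule spares either some strangers or a relative. Let $A$ and $B$ count the two kinds of decision. One person has two equally weighted priorities, with utilities $A$ and $B$. In every case, she has evidence $1/2$ for each answer.

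A second person has the single egalitarian priority $\frac12\min\{A,B\}$. Sparing the strangers in a given case gains him $1/2$ under half of the ways to decide the other cases, and loses him $1/2$ under the rest. If he considers the best case for each answer, he too has evidence $1/2$ for each. The two people respond identically, although he has a complete ranking of rules and would never be torn between two of them.

We therefore ask: **when can comparisons show that a person has more than one priority?** We call a person with one priority a *monist*.

**Contribution I: One egalitarian priority can imitate many priorities (Section 3).** Under the maximum and under every percentile above the median, every nondegenerate linear model on sufficiently many inputs has an egalitarian twin. The twin reproduces its preferences, indifference, and conflict exactly, at all response thresholds and noise levels. It balances the interests of a fixed number of recipients, independent of the size of the task.

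**Contribution II: A characterization for local comparisons (Section 4.1).** To each coherent (monotone and sublinear) aggregator we associate a Banach space. Monists can imitate all nondegenerate linear models arbitrarily well exactly when this space has trivial type. Pluralism can thus be hidden if the person averages the best tenth of the backgrounds. Sufficiently rich pluralism is exposed if the person adds an upper semideviation to the mean.

**Contribution III: Three critical widths (Section 4.2).** We let a query specify $k$ of the $n$ decisions and find the least $k$ that excludes every monist with bounded stakes. Only three orders of magnitude occur: $1$, $\sqrt n$, and $n$. The average, the upper percentiles, and the maximum, which are the examples Flanigan and Si propose, realize one each. In the middle regime, one priority explains all queries below width $c\sqrt n$, while above width $C\sqrt n$ even one priority fewer than the true number is too few.

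### 1.1 Related Work

**Inseparability and indecision (Contribution I).** The closest work is Flanigan and Si (2026). They prove that forced comparisons erase perfectly inseparable priorities, and they give a two-input task in which one inseparable priority passes for one separable priority. Both results set the indecision thresholds to zero. Our imitation results cover all four responses and any number of priorities. McElfresh et al. (2021) compare models of indecision. Saravanan et al. (2026) show what repeated labels and abstention identify about disagreement, treating non-binary responses as a primitive.

**Incompleteness from a single preference (Contributions I and II).** The idea that one nonlinear preference can act as a family of linear ones is established in decision theory. Ghirardato et al. (2004) derive an incomplete relation by requiring a ranking to survive mixture with every background act, and they represent it by a set of generalized gradients. Our construction for the maximum is a discrete relative of this idea. Ok et al. (2012) distinguish indecisiveness in beliefs from indecisiveness in tastes, using preferences over fully specified acts. For aggregators other than the maximum, we must also control how often each gradient occurs. We do this with the variational argument for capacity-constrained assignment of Aurenhammer et al. (1998).

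**Counting selves (Contribution III).** Kalai et al. (2002) and Ambrus and Rozen (2015) study how many rationales or selves are needed to explain a choice function. There, additional selves make a model permissive. Here a single self is already permissive, because the alternatives are only partly specified.

**Geometric tools (Contributions II and III).** Coherence comes from the theory of risk measures (Artzner et al., 1999), and Pichler (2013) studies Banach spaces induced by such measures. We use theorems on type due to Pisier (1973) and Ivanisvili et al. (2020). Our bounded-width argument takes a limit and then differentiates, following Heinrich and Mankiewicz (1982).

## 2 Model

### 2.1 Priority Models and Queries

There are $n$ inputs $x\in\mathcal X$, each with a finite set $\mathcal Y(x)$ of at least two outputs. The rule space is $\mathcal F=\prod_x\mathcal Y(x)$. A *priority model* $M$ consists of utilities $u_1,\dots,u_m:\mathcal F\to\mathbb R$ and nonnegative weights $\omega_j$ summing to one. We identify a monist with its utility.

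A *query* $q=(a,b;S)$ compares two assignments $a,b$ of outputs to a set $S\subseteq\mathcal X$. Its *width* is $|S|$, so local pairwise comparisons have width one. Let $F_{S\to a}$ be the rule $F$ overwritten by $a$ on $S$. The *projection gap* is
$$\Delta_u(q)=u(F_{S\to a})-u(F_{S\to b}).$$
A permutation-invariant rule aggregator $\phi$ depends only on the distribution of this gap when the background $F$ is uniform on $\mathcal F$. We therefore treat $\Delta_u(q)$ as a random variable. The *directional evidence scores* and the *valence* are
$$s^\pm_M(q)=\sum_j\omega_j\big[\phi(\pm\Delta_{u_j}(q))\big]_+,\qquad r_M(q)=s_M^+(q)+s_M^-(q).$$

In the response model of Flanigan and Si, the person reports indifference if $r<\tau_r$. Otherwise, the two decisive responses have probabilities $h_\beta(\pm(s^+-s^-)-\tau_\kappa r)$ for a strictly increasing link $h_\beta$, and the remaining probability goes to conflict. Equal scores thus give equal response distributions. Conversely, if $\tau_\kappa>0$ and $r\ge\tau_r$, the response distribution determines both scores.

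The pluralists we study are their *linear priority models*, where $u_j(F)=\sum_x\psi_j(x,F(x))$ for features $\psi_j\in[0,1]$. We assume $m\ge2$ throughout. We use totals rather than averages, since a common rescaling of utilities is absorbed by $\beta$ and $\tau_r$.

Let $\bar\psi_j(x)$ be the average of $\psi_j(x,\cdot)$, and define
$$g(x,y)=\big(\omega_j(\psi_j(x,y)-\bar\psi_j(x))\big)_{j\le m},\qquad G(F)=\sum_x g(x,F(x)).$$
Both $g(x,y)$ and $g(x,y)-g(x,y')$ have $\ell_1$ norm at most one. Put $\delta(q)=\sum_{x\in S}(g(x,a_x)-g(x,b_x))$ and $P(\delta)=\sum_j[\delta_j]_+$. Under any aggregator that fixes constants,
$$s_M^\pm(q)=P(\pm\delta(q)),\qquad r_M(q)=\|\delta(q)\|_1.$$

**Definition 2.1 (Nondegeneracy).** A linear model is *$\sigma$-nondegenerate* if $\operatorname{Cov}G(F)\succeq\sigma^2nI$, where $\sigma>0$.

This says that no priority is negligible or nearly a combination of the others. For fixed positive weights and independent uniform features, as in the simulations of Flanigan and Si, it holds for some constant $\sigma$ with probability tending to one.

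**Definition 2.2 (Imitation).** A model $M'$ *$\varepsilon$-imitates* $M$ *at width $k$* if
$$|s^\pm_{M'}(q)-s^\pm_M(q)|\le\varepsilon\, r_M(q)$$
for all queries of width at most $k$. Imitation is *exact* if $\varepsilon=0$.

**Definition 2.3 (Critical Width).** A utility has *stake at most $L$* if changing one decision changes it by at most $L$. The *critical width* $k^*_{\varepsilon,L}(M)$ is the least width at which no monist of stake at most $L$ $\varepsilon$-imitates $M$.

Linear priorities have stake at most one. An *egalitarian* priority $\min_i\sum_xv_i(x,F(x))$ has bounded stake whenever the recipients' benefits $v_i$ are bounded.

### 2.2 Rule Aggregators

We take $\phi$ to be a fixed functional of the distribution of a bounded random variable. It is *coherent* if it is monotone, subadditive, and satisfies $\phi(cZ+d)=c\phi(Z)+d$ for $c\ge0$ and $d\in\mathbb R$. The *$p$-percentile*, for $0<p<1$, is the midpoint of the set of $p$-quantiles. It has all these properties except subadditivity. **Throughout, $\phi$ is coherent or a percentile.**

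Two parameters of $\phi$ will determine the critical width.

**Definition 2.4 (Tail Weight).** Let $\theta_\eta=\phi(\mathbf 1_E)$ for an event $E$ of probability $\eta$. The *tail weight* is $\theta=\lim_{\eta\downarrow0}\theta_\eta$.

**Definition 2.5 (Capacity).** A finitely supported random vector $W\in\mathbb R^m$ is an *$\varepsilon$-simulator* if
$$\big|[\phi(\langle W,\delta\rangle)]_+-P(\delta)\big|\le\varepsilon\|\delta\|_1\qquad\text{for all }\delta\in\mathbb R^m.$$
The *capacity* $\operatorname{cap}(\phi)$ is the supremum of the dimensions $m$ in which simulators exist for every $\varepsilon>0$.

The tail weight measures how much a vanishingly rare background can matter. The capacity measures how many priorities can be reproduced by uncertainty about one weight vector. Deleting a coordinate of a simulator gives a simulator, so simulators exist in every dimension up to the capacity.

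We use three elementary facts. By monotonicity, if $Z\le d+c\mathbf 1_E$ with $c\ge0$ and $\Pr[E]\le\eta$, then
$$\phi(Z)\le d+c\,\theta_\eta.\tag{1}$$
For coherent $\phi$, subadditivity and monotonicity give
$$|\phi(Z)-\phi(Z')|\le\phi(|Z-Z'|).\tag{2}$$
Finally, for coherent $\phi$ and a partition $\mathcal P$ of a finite uniform probability space,
$$\phi(\mathbb E[Z\mid\mathcal P])\le\phi(Z).\tag{3}$$
This holds because $\mathbb E[Z\mid\mathcal P]$ is the average of the rearrangements of $Z$ that preserve each cell.

### 2.3 Key Preliminary: Steering the Feature Totals

Wide queries can move the feature totals in any direction. The next lemma makes this precise and associates to each utility a Lipschitz function of that direction. Write $\rho=\sigma^2/2$ and $\mathcal B=\{z\in\mathbb R^m:\|z\|_2\le\rho\}$.

**Lemma 2.1 (Steering).** *Let $M$ be $\sigma$-nondegenerate and $4/\sigma^4\le k\le n$. There are a set $S$ of $k$ inputs and distributions $(\nu_z)_{z\in\mathcal B}$ over assignments to $S$ with the following properties, where $f_u(F,z)=\frac1k\mathbb E_{a\sim\nu_z}u(F_{S\to a})$.*

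*(a) $\mathbb E_{a\sim\nu_z}\|\sum_{x\in S}g(x,a_x)-kz\|_2^2\le k$.*

*(b) If $u$ has stake at most $L$, then $f_u(F,\cdot)$ is $(L/\rho)$-Lipschitz.*

*(c) Given $z,z'\in\mathcal B$ and fewer than $m$ utilities $u$ of stake at most $L$, a single query $q$ on $S$ satisfies*
$$\Big\|\frac{\delta(q)}k-(z-z')\Big\|_2\le\sqrt{\frac{2m}k},\qquad \mathbb E_F\Big(\frac{\Delta_u(q)}k-f_u(F,z)+f_u(F,z')\Big)^2\le\frac{2mL^2}k$$
*for all of these utilities.*

*(d) If $k\ge k_0(m,\sigma)$, some query on $S$ has $\min\{s_M^+,s_M^-\}\ge r_M/4+\rho k/4$.*

The proof, in Appendix A, tilts the uniform distribution on outputs linearly in the features.

## 3 Direction #1: Imitation

An egalitarian judges a local change by its effect on whoever is worst off, and the background determines who that is. We first show that each recipient can be made worst off with approximately any prescribed frequency.

**Lemma 3.1 (Egalitarian Realization).** *Let $W$ take distinct values $w_1,\dots,w_R\in[-L,L]^m$ with probabilities $\pi_i>0$, and let $M$ be $\sigma$-nondegenerate. There are constants $e_i$ such that*
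$$u(F)=\min_{i\le R}\big(\langle w_i,G(F)\rangle+e_i\big)$$
*has the following properties. For every query $q$, we have $|\Delta_u(q)|\le L\|\delta(q)\|_1$. If $q$ has width at most $k$, then $F$ and $W$ can be coupled so that*
$$\Pr\big[\Delta_u(q)\ne\langle W,\delta(q)\rangle\big]\le\frac{R^2(k+1)}{\sigma\sqrt n}.$$

This $u$ is egalitarian, with benefits $v_i(x,y)=\langle w_i,g(x,y)\rangle+e_i/n$, and it has stake at most $L$.

*Proof.* The first property holds because a minimum of $L$-Lipschitz functions on $\ell_1^m$ is $L$-Lipschitz.

Write $B_i(F)=\langle w_i,G(F)\rangle+e_i$, and choose $e$ to maximize
$$H(e)=\mathbb E\min_iB_i(F)-\sum_i\pi_ie_i.$$
A maximizer exists. Indeed, $H$ is continuous and unchanged by adding a constant to all $e_i$. When $\min_ie_i=0$, we have $H(e)\le-\sum_i\pi_ie_i$ because $\mathbb EG=0$.

Raising $e_i$ by a small $t>0$ changes $H$ by $t(\Pr[i\text{ is the unique minimizer}]-\pi_i)$. Hence $i$ is the unique minimizer with probability at most $\pi_i$.

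Let $E_i$ be the event that $B_l(F)-B_i(F)>k\|w_l-w_i\|_2$ for all $l\ne i$. These events are disjoint and $\Pr[E_i]\le\pi_i$, so we can couple $W$ to equal $w_i$ on $E_i$. Overwriting $k$ decisions moves $G$ by at most $k$ in Euclidean norm. On $E_i$, recipient $i$ is therefore worst off under both projected rules, and $\Delta_u(q)=\langle w_i,\delta(q)\rangle$.

If no $E_i$ occurs, then $|B_l-B_i|\le k\|w_l-w_i\|_2$ for some pair $l\ne i$. For a fixed pair, this puts $\langle v,G(F)\rangle$ in a fixed interval of length $2k$, where $v$ is a unit vector. That variable is a sum of independent centered terms bounded by one, and its variance is at least $\sigma^2n$. By the Berry–Esseen theorem, its distribution function is within $1/(\sigma\sqrt n)$ of the normal one with the same variance. The interval thus has probability at most $(2k+2)/(\sigma\sqrt n)$. Summing over fewer than $R^2/2$ pairs completes the proof. ∎

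Applying the lemma to a simulator gives a twin. If rare backgrounds carry weight, a different twin survives much wider queries.

**Theorem 3.2 (Egalitarian Twins).** *Fix $\phi,m,\sigma$, and $\varepsilon>0$. There are constants $R,L,c,n_0>0$ such that every $\sigma$-nondegenerate model with $m$ priorities and $n\ge n_0$ inputs is $\varepsilon$-imitated by an egalitarian monist with at most $R$ recipients and stake at most $L$:*

*(a) at width $c\sqrt n$, if $\theta=0$ and $m\le\operatorname{cap}(\phi)$;*

*(b) at width $cn$, if $\theta>0$.*

*Percentiles with $p>1/2$ have infinite capacity. For these percentiles and for the maximum, the imitation can be made exact.*

*Proof sketch.* Part (a) combines a simulator with Lemma 3.1. For percentiles, we give $W$ an atom at every vertex of $\{0,1\}^m$, so that $\langle W,\delta\rangle$ has an atom at $P(\delta)$. We then add distant atoms in general position. In every direction $\delta$, these occupy just enough of the upper tail to put the $p$-percentile at $P(\delta)$, with slack that absorbs the coupling error.

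For (b), the monist cares only that no feature total falls below a distant floor. For each set of features, some background makes exactly those floors bind. The full proof is in Appendix B.1. ∎

Section 4 shows that these widths are optimal among monists with bounded stakes. For percentiles, some such restriction is necessary, as we prove in Appendix B.2.

**Proposition 3.3 (Unbounded Stakes).** *Let $\phi$ be the $p$-percentile with $p>1/2$, and suppose $|\mathcal Y(x)|\le K$ for all $x$. Every linear model is exactly imitated by some monist at width $n-\log_2n-C$, where $C$ depends only on $p,m,K$.*

## 4 Direction #2: Detection

### 4.1 When do local comparisons suffice?

For coherent $\phi$, define $\|Z\|_\phi=\phi(\xi Z)$, where $\xi$ is an independent fair sign. This is a seminorm on the bounded random variables over $[0,1]$. Let $X_\phi$ be the Banach space obtained by quotienting out its null space and completing.

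A Banach space has *type* $t\in(1,2]$ if, for some constant $K$,
$$\mathbb E\Big\|\sum_j\xi_jV_j\Big\|^t\le K\sum_j\|V_j\|^t$$
for all finite families $(V_j)$ and independent fair signs $\xi_j$. It has *trivial type* if this holds for no such $t$. We use two published results.

- **Pisier (1973).** If a space has trivial type, then for every $m$ and $\varepsilon>0$ it contains $V_1,\dots,V_m$ with $(1-\varepsilon)\|\delta\|_1\le\|\sum_j\delta_jV_j\|\le\|\delta\|_1$ for all $\delta\in\mathbb R^m$.
- **Ivanisvili et al. (2020, Theorem 1.1).** If a space has type $t$, there is a constant $K'$ such that, for all $m$, every map $\Psi$ from $\{0,1\}^m$ into the space satisfies
$$\mathbb E\|\Psi(y)-\Psi(\mathbf 1-y)\|^t\le K'\sum_{j=1}^m\mathbb E\|\Psi(y)-\Psi(y^{\oplus j})\|^t.\tag{4}$$
Here $y$ is uniform, and $y^{\oplus j}$ is $y$ with coordinate $j$ flipped.

**Theorem 4.1 (Observability from Local Comparisons).** *For a coherent aggregator $\phi$, the following are equivalent.*

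*(i) $X_\phi$ has trivial type.*

*(ii) $\operatorname{cap}(\phi)=\infty$.*

*(iii) For all $m,\sigma$, and $\varepsilon>0$, every $\sigma$-nondegenerate model with $m$ priorities and sufficiently many inputs is $\varepsilon$-imitated at width one by a monist.*

No bound on stakes is imposed in (iii).

*Proof.* **(i) ⇒ (ii).** Take the vectors given by Pisier's theorem. Finitely valued random variables are dense in $X_\phi$, because $\|Z\|_\phi\le\|Z\|_\infty$. We may therefore choose a finitely supported $V\in\mathbb R^m$ with
$$\big|\phi(\xi\langle V,\delta\rangle)-\|\delta\|_1\big|\le2\varepsilon\|\delta\|_1\qquad\text{for all }\delta.$$
Since $P(\delta)=\frac12(\sum_j\delta_j+\|\delta\|_1)$, the vector $W=(\mathbf 1+\xi V)/2$ is an $\varepsilon$-simulator.

**(ii) ⇒ (iii).** Apply Theorem 3.2(a) if $\theta=0$, and Theorem 3.2(b) otherwise.

**(iii) ⇒ (i).** Suppose $X_\phi$ has type $t>1$. Let $\mathcal Y(x)=\{0,1\}^m$, $\psi(x,y)=y$, and $\omega_j=1/m$. This model is $\frac1{2m}$-nondegenerate. Suppose a monist $u$ $\frac18$-imitates it at width one.

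Fix an input $x$ and independent uniform backgrounds $F,F'$. Define
$$\Psi(y)=u(F_{x\to y})-u(F'_{x\to y})\in X_\phi.$$
For the query comparing $y$ with $y'$ at $x$, let $\Delta$ be the gap of $u$, and put $N=\phi(\Delta)+\phi(-\Delta)$. Then $N\le r_u$, with equality when both scores of $u$ are positive.

We have $\Psi(y)-\Psi(y')=\Delta-\Delta'$, where $\Delta'$ is an independent copy of $\Delta$. This variable is symmetric, so its norm is $\phi(\Delta-\Delta')\le N$. Applying (3), conditioning on $F$ and on $F'$ in turn, bounds the norm below by both $\phi(\Delta)-\mathbb E\Delta$ and $\phi(-\Delta)+\mathbb E\Delta$. Hence
$$N/2\le\|\Psi(y)-\Psi(y')\|_\phi\le N.$$

If $y'=y^{\oplus j}$, then $r_M=1/m$, so the norm is at most $5/(4m)$.

If $y'=\mathbf 1-y$ and $m/4\le\sum_jy_j\le3m/4$, then $r_M=1$ and $s_M^\pm\ge1/4$. Both scores of $u$ are then positive and $r_u\ge3/4$, so the norm is at least $3/8$. For $m\ge8$, Chebyshev's inequality shows that at least half of all $y$ lie in this range.

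Now (4) gives
$$\tfrac12(3/8)^t\le K'(5/4)^t\,m^{1-t}.$$
This is false for large $m$, whatever the value of $n$. ∎

### 4.2 How wide must a query be?

We now fix the number of priorities. When rare backgrounds carry no weight and this number exceeds the capacity, bounded width suffices in every nondegenerate task.

**Theorem 4.2 (Detection at Bounded Width).** *Suppose $\theta=0$ and $m>\operatorname{cap}(\phi)$. There is $\varepsilon>0$ such that, for all $\sigma,L,A>0$, some integer $k$ has the following property. For every $\sigma$-nondegenerate $M$ with $m$ priorities and $n\ge k$ inputs, and every monist $u$ of stake at most $L$, some query of width $k$ satisfies*
$$|s_u^+(q)-s_M^+(q)|>\varepsilon\, r_M(q)+A.$$

Taking $A\ge\tau_r$ ensures that the indifference threshold does not hide the discrepancy.

*Proof sketch.* If imitation persisted at arbitrarily large widths, the functions $f_u$ of Lemma 2.1 would have a random Lipschitz function as a subsequential limit. Its gradient at a typical point would yield a simulator. See Appendix C.1. ∎

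Whatever the capacity, width of order $\sqrt n$ suffices when $\theta=0$. Such queries certify the entire number of priorities.

**Theorem 4.3 (Counting the Priorities).** *Suppose $\theta=0$. For all $m,\sigma,L,\gamma>0$, there is $C$ with the following property. Let $M$ be $\sigma$-nondegenerate with $m$ priorities, and let $C\sqrt n\le k\le n$. Let $M'$ have fewer than $m$ priorities, possibly inseparable, each of stake at most $L$. Then some query of width $k$ satisfies*
$$r_M(q)\ge\rho k\qquad\text{and}\qquad r_{M'}(q)\le\gamma k.$$

*Proof sketch.* The Borsuk–Ulam theorem gives two opposite steering directions that each priority of $M'$ values equally on average. The gaps fluctuate by only $O(\sqrt n)$ across backgrounds, so $M'$ has little evidence either way. The gaps of $M$ have order $k$. See Appendix C.2. ∎

These results match Theorem 3.2 and complete the classification.

**Theorem 4.4 (Three Critical Widths).** *Fix $\phi$, $m\ge2$, and $\sigma>0$. Fix a sufficiently small $\varepsilon>0$, and then a sufficiently large $L$. As $n\to\infty$, uniformly over $\sigma$-nondegenerate models with $m$ priorities,*
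$$k^*_{\varepsilon,L}(M)=\begin{cases}O(1)&\text{if }\theta=0\text{ and }m>\operatorname{cap}(\phi),\\ \Theta(\sqrt n)&\text{if }\theta=0\text{ and }m\le\operatorname{cap}(\phi),\\ \Theta(n)&\text{if }\theta>0.\end{cases}$$

*Proof.* The first case is Theorem 4.2, and Theorem 3.2 gives both lower bounds. For the remaining upper bounds, take $\varepsilon\le1/4$.

In the second case, an imitator must have $r_u\ge r_M/2$. Theorem 4.3 with $\gamma=\rho/4$ rules this out at width $\lceil C\sqrt n\rceil$.

In the third case, a monist's gap on a query of width $n$ is constant, so one of its scores is zero. It therefore fails on the query from Lemma 2.1(d) with $k=n$. ∎

The table applies the classification to common aggregators. Spaces are listed up to equivalent norms.

| Aggregator | $X_\phi$ | $\theta$ | Capacity | Critical width |
|---|---|---|---|---|
| Average | $\{0\}$ | 0 | 1 | $O(1)$ |
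| Percentile, $p\le1/2$ | n/a | 0 | 1 | $O(1)$ |
| $\mathbb EZ+(\mathbb E[Z-\mathbb EZ]_+^2)^{1/2}$ | $L^2$ | 0 | finite | $O(1)$ for large $m$ |
| Average of the top $\alpha$-fraction, $0<\alpha<1$ | $L^1$ | 0 | $\infty$ | $\Theta(\sqrt n)$ |
| Percentile, $p>1/2$ | n/a | 0 | $\infty$ | $\Theta(\sqrt n)$ |
| Maximum | $L^\infty$ | 1 | $\infty$ | $\Theta(n)$ |

The first two rows have capacity one because $\phi(Z)+\phi(-Z)\le0$, so one priority never supports both answers.

## 5 Discussion

**Interpreting conflict.** Flanigan and Si show that, for perfectly separable priorities, conflict over a query corresponds to conflict between rules. Our results show that the responses themselves may be unable to support this premise. Under an upper percentile or the maximum, a linear model can fit unlimited local data perfectly, including every conflict report, while the respondent has no conflict between any two rules. This strengthens the case for their proposal to elicit priorities directly.

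**Designing queries.** Specifying more decisions separates the two sources of conflict. Disagreement between linear priorities can grow in proportion to the width, while the typical variation across backgrounds stays at $O(\sqrt n)$. Once the first exceeds the second, a monist with bounded stakes can remain comparably conflicted only by attending to very rare backgrounds.

**Limitations.** Our results concern identification from exhaustive data, and they do not bound the number of queries a test needs. For general coherent aggregators, imitation is arbitrarily accurate rather than exact. The twin's recipients are constructed and need not be recognizable groups, and their number can be exponential in $m$ or larger. Which aggregator people use is an empirical question, and its answer determines which regime applies.

## A Supplemental Materials from Section 2

We use the following consequence of the Efron–Stein inequality. If each of $N$ independent variables can change a function by at most $D$, then its variance is at most $ND^2/2$.

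*Proof of Lemma 2.1.* Let $\Sigma_x=\operatorname{Cov}g(x,F(x))$ and $\Sigma_S=\sum_{x\in S}\Sigma_x$. Each $\Sigma_x$ has Frobenius norm at most its trace, which is at most one. For a uniformly random $k$-set $S$,
$$\mathbb E\big\|\Sigma_S-\tfrac kn\Sigma_{\mathcal X}\big\|_{\mathrm{Fr}}^2\le k,$$
because the cross terms in sampling without replacement are nonpositive. Some $S$ therefore satisfies $\Sigma_S\succeq(\sigma^2k-\sqrt k)I\succeq\rho kI$.

For $z\in\mathcal B$, put $v_z=k\Sigma_S^{-1}z$, so that $\|v_z\|_2\le1$. Under $\nu_z$, draw the outputs independently with
$$\Pr[a_x=y]=\frac{1+\langle v_z,g(x,y)\rangle}{|\mathcal Y(x)|}.$$
These are probabilities because $g(x,\cdot)$ is centered and has norm at most one.

**(a)** The sum has mean $\Sigma_Sv_z=kz$, and its $k$ independent terms have norm at most one.

**(b)** The laws of $a_x$ under $\nu_z$ and $\nu_{z'}$ have total variation distance at most $\|v_z-v_{z'}\|_2\le\|z-z'\|_2/\rho$. Couple them coordinatewise. The expected number of differing outputs is at most $k\|z-z'\|_2/\rho$, and each changes $u$ by at most $L$.

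**(c)** Draw $a\sim\nu_z$ and $b\sim\nu_{z'}$ independently. Then $\mathbb E\|\delta(q)/k-(z-z')\|_2^2\le2/k$. For fixed $F$, the variable $\Delta_u(q)/k$ has mean $f_u(F,z)-f_u(F,z')$ and variance at most $L^2/k$. Add the squared error for $\delta$ to $L^{-2}$ times the mean squared error for each utility. This sum has expectation at most $2m/k$, so it is at most $2m/k$ for some $(a,b)$.

**(d)** Apply (c) with $z=-z'=\frac\rho2(1,-1,0,\dots,0)$. Then $s_M^\pm=\rho k+O(m\sqrt k)$ and $r_M=2\rho k+O(m\sqrt k)$, which gives the claim for large $k$. ∎

## B Supplemental Materials from Section 3

### B.1 Proof of Theorem 3.2

Reversing a query exchanges its scores, so it suffices to treat $s^+$. Write $\delta=\delta(q)$ and $\Delta=\Delta_u(q)$. For any $\eta>0$, the failure probability in Lemma 3.1 is at most $\eta$ when
$$1\le k\le\frac{\eta\sigma}{2R^2}\sqrt n.\tag{5}$$

**Part (a), coherent aggregators.** Apply Lemma 3.1 to an $(\varepsilon/2)$-simulator $W$. Choose $\eta$ with $2L\theta_\eta\le\varepsilon/2$. At widths satisfying (5), inequalities (1) and (2) give
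$$|\phi(\Delta)-\phi(\langle W,\delta\rangle)|\le2L\|\delta\|_1\theta_\eta\le\tfrac\varepsilon2\|\delta\|_1.$$
Hence $|[\phi(\Delta)]_+-P(\delta)|\le\varepsilon\|\delta\|_1$.

**Part (a), percentiles.** If $p\le1/2$, then $\phi(Z)+\phi(-Z)\le0$. No $W$ can then give positive scores at both $\delta=(1,-1)$ and $-\delta$, so the capacity is one and (a) does not apply.

Let $p>1/2$, and set
$$\gamma=\tfrac13\min\{(2p-1)2^{-m},\,1-p\},\qquad\lambda=2p-1+2\gamma\in(0,1),\qquad N=\lceil m/\gamma\rceil.$$
Choose $z_1,\dots,z_N\in\mathbb R^m$ so that any $m$ of them are linearly independent. For each set $I$ of $m$ indices, $\max_{l\in I}|\langle z_l,\delta\rangle|$ is a norm in $\delta$. After scaling up the $z_l$, every $\delta\ne0$ therefore satisfies $|\langle z_l,\delta\rangle|>\|\delta\|_1$ for all but at most $m-1$ indices $l$.

Let $V$ be uniform on $\{\pm1\}^m$ with probability $\lambda$, and uniform on $\{\pm z_1,\dots,\pm z_N\}$ otherwise. Put $W=(\mathbf 1+V)/2$, so that
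$$\langle W,\delta\rangle-P(\delta)=\tfrac12\big(\langle V,\delta\rangle-\|\delta\|_1\big).$$
This difference is nonpositive for every $V\in\{\pm1\}^m$, and it is zero for at least one such $V$. Since $(1-\lambda)/2=1-p-\gamma$, every $\delta\ne0$ satisfies
$$\Pr[\langle W,\delta\rangle>P(\delta)]\le1-p-\gamma,$$
$$\Pr[\langle W,\delta\rangle\ge P(\delta)]\ge(1-p-\gamma)\Big(1-\frac mN\Big)+\lambda2^{-m}\ge1-p+\gamma.$$
Thus $P(\delta)$ is the unique $p$-quantile of $\langle W,\delta\rangle$, and the capacity is infinite.

Apply Lemma 3.1 to $W$, using (5) with $\eta=\gamma/2$. For $\delta\ne0$ we obtain
$$\Pr[\Delta>P(\delta)]<1-p<\Pr[\Delta\ge P(\delta)],$$
so $\phi(\Delta)=P(\delta)$ exactly. If $\delta=0$, then $\Delta=0$.

**Part (b).** Here $\phi$ is coherent, since percentiles have $\theta=0$. Set $T=\rho n/(2\sqrt m)$ and
$$u(F)=\frac1\theta\sum_{j=1}^m\min\{G_j(F)+T,0\}=\min_{J\subseteq[m]}\frac1\theta\sum_{j\in J}(G_j(F)+T).$$
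This priority is egalitarian, with $2^m$ recipients and stake at most $1/\theta$.

Take $n$ large enough that $n\ge4/\sigma^4$ and $\sqrt n\le T/2$, and consider a query of width at most $T/2$. The function $t\mapsto\min\{t+T,0\}$ is nondecreasing and 1-Lipschitz, so
$$-\|\delta\|_1\le\theta\Delta\le P(\delta).$$
Moreover, $\Delta=0$ unless $\|G(F)\|_2>T/2$. Since $\mathbb E\|G\|_2^2\le n$, that event has probability at most $\eta=4n/T^2$. By (1),
$$\phi(\Delta)\le P(\delta)\,\theta_\eta/\theta.$$

For the lower bound, let $J=\{j:\delta_j>0\}$. Lemma 2.1(a) with $k=n$ gives a rule $F^J$ with $\|G(F^J)+2T\mathbf 1_J\|_2\le\sqrt n$. Both projections of $F^J$ have $G_j\le-T$ for $j\in J$ and $G_j\ge-T$ for $j\notin J$. Thus $\theta\Delta=P(\delta)$ at the background $F^J$.

Condition on the partition of $\mathcal F$ into $\{F^J\}$ and its complement, which has probability at least $1/2$. The conditional expectation of $\theta\Delta$ is at least $P(\delta)\mathbf 1_{\{F^J\}}-2\eta\|\delta\|_1$. Since $\phi(\mathbf 1_{\{F^J\}})\ge\theta$, inequality (3) gives
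$$\phi(\Delta)\ge P(\delta)-2\eta\|\delta\|_1/\theta.$$
As $n\to\infty$, we have $\eta\to0$ and $\theta_\eta\to\theta$. This proves (b).

For the maximum, $\theta=1$ and the bound $\Delta\le P(\delta)$ is attained at $F^J$, so the imitation is exact. ∎

### B.2 Proof of Proposition 3.3

Choose $R\ge2^m$ with $1/R<2p-1$. Assign sets $J_i\subseteq[m]$ to the labels $i\in[R]$ so that every subset occurs.

For a distribution $\pi$ on labels, let $\chi=\sum_i\pi_i^2$. Along the segment from the uniform distribution to a point mass, $\chi$ increases continuously from $1/R$ to $1$. It equals $2p-1$ at a distribution of full support. Taking $\pi$ slightly past that point gives, for some $\gamma>0$,
$$\frac{1-\chi}2+\gamma<1-p<\frac{1-\chi}2+\min_i\pi_i^2-\gamma.$$

Give each rule an independent label $\ell(F)\sim\pi$, and set
$$u(F)=4n\,\ell(F)+\sum_{j\in J_{\ell(F)}}G_j(F).$$
Queries with $a=b$ have zero gap. Fix a query of width at most $k$ with $a\ne b$, and fix the outputs outside $S$.

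If the two projected rules have different labels, then $|\Delta|\ge2n>P(\delta)$, and both signs are equally likely. If both have label $i$, then $\Delta=\sum_{j\in J_i}\delta_j\le P(\delta)$, with equality for some $i$. Over the random labels, therefore,
$$\Pr[\Delta>P(\delta)]=\frac{1-\chi}2,\qquad\Pr[\Delta\ge P(\delta)]\ge\frac{1-\chi}2+\min_i\pi_i^2.$$

There are at least $2^{n-k}$ assignments outside $S$. They involve disjoint pairs of rules, so their gaps are independent. By Hoeffding's inequality, the $p$-percentile of these gaps equals $P(\delta)$ except with probability at most $2\exp(-2\gamma^22^{n-k})$. There are at most $(K^2+1)^n$ queries. A union bound gives a labeling that works for all of them once $n-k\ge\log_2n+C$. ∎

## C Supplemental Materials from Section 4

### C.1 Proof of Theorem 4.2

If $\phi$ is a percentile, then $p\le1/2$ by Theorem 3.2. One of a monist's two scores is then always zero. Lemma 2.1(d) proves the claim with $\varepsilon=1/4$, reversing the query if necessary.

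Let $\phi$ be coherent. We first note that $\phi(Z_k)\to\phi(Z)$ whenever $|Z_k|\le D$ and $Z_k\to Z$ in distribution. Indeed, couple the variables to converge almost surely. By (1) and (2), for all $t,\eta>0$ and all large $k$,
$$|\phi(Z_k)-\phi(Z)|\le t+2D\theta_\eta.$$
The right side can be made arbitrarily small because $\theta=0$.

Choose $\varepsilon>0$ such that no $2\varepsilon$-simulator exists in $\mathbb R^m$. Suppose the conclusion fails for some $\sigma,L,A$. Then for every large $k$ there are a model $M_k$ and a monist $u_k$ with
$$\big|[\phi(\Delta_{u_k}(q))]_+-P(\delta(q))\big|\le\varepsilon\|\delta(q)\|_1+A\tag{6}$$
on all queries of width $k$.

Apply Lemma 2.1 to $M_k$, and define the random function $f_k(z)=f_{u_k}(F,z)-f_{u_k}(F,0)$. It takes values in the set of $(L/\rho)$-Lipschitz functions on $\mathcal B$ that vanish at zero. This set is compact in the uniform norm, so a subsequence converges in distribution to a random Lipschitz function $f$.

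Fix $z,z'\in\mathcal B$, and let $q_k$ be the query from Lemma 2.1(c). Along the subsequence, $\delta(q_k)/k\to z-z'$. Also, $\Delta_{u_k}(q_k)/k$ is bounded by $L$ and converges in distribution to $f(z)-f(z')$. Dividing (6) by $k$ and taking limits gives
$$\big|[\phi(f(z)-f(z'))]_+-P(z-z')\big|\le\varepsilon\|z-z'\|_1.\tag{7}$$

By the theorems of Rademacher and Fubini, there is an interior point $z_0$ of $\mathcal B$ at which $f$ is almost surely differentiable. Let $W=\nabla f(z_0)$, a bounded random vector. For $\delta\in\mathbb R^m$, substitute $z=z_0+t\delta$ and $z'=z_0$ in (7), divide by $t$, and let $t\downarrow0$. The difference quotients are bounded and converge almost surely, so
$$\big|[\phi(\langle W,\delta\rangle)]_+-P(\delta)\big|\le\varepsilon\|\delta\|_1.$$
Rounding each coordinate of $W$ to a multiple of $\varepsilon$ changes $\langle W,\delta\rangle$ by at most $\varepsilon\|\delta\|_1$. The result is a finitely supported $2\varepsilon$-simulator, which is a contradiction. ∎

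### C.2 Proof of Theorem 4.3

Since $C\sqrt n\le k\le n$, we have $k\ge C^2$. Lemma 2.1 therefore applies when $C$ is large.

Let $u'_j$ be the utilities of $M'$. The map
$$z\longmapsto\big(\mathbb E_Ff_{u'_j}(F,z)\big)_j$$
is continuous from the $(m-1)$-sphere $\partial\mathcal B$ to a space of dimension at most $m-1$. By the Borsuk–Ulam theorem, it takes the same value at some pair $z,-z$.

Apply Lemma 2.1(c) to this pair and these utilities. For large $C$, the resulting query satisfies
$$r_M(q)\ge\|\delta(q)\|_2\ge2\rho k-\sqrt{2mk}\ge\rho k.$$
Its gaps $\Delta_j=\Delta_{u'_j}(q)$ satisfy $|\mathbb E\Delta_j|\le L\sqrt{2mk}$.

Changing one background decision changes $\Delta_j$ by at most $2L$, so $\operatorname{Var}\Delta_j\le2L^2n$. By Chebyshev's inequality,
$$|\Delta_j|\le L\sqrt{2mk}+L\sqrt{2n/\eta}$$
outside an event of probability at most $\eta$. We also always have $|\Delta_j|\le Lk$. Applying (1) to $\pm\Delta_j$ and summing with the weights of $M'$ gives
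$$r_{M'}(q)\le2Lk\left(\frac{\sqrt{2m}+\sqrt{2/\eta}}{C}+\theta_\eta\right).$$
Since $\theta=0$, we can choose $\eta$ small and then $C$ large so that the right side is at most $\gamma k$. ∎
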